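\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ep}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Gradient descent on diagonal linear networks:\\ a linear rate that depends only on the constraint matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Ghosal and Mazumder proposed solving a linear program by running gradient descent on $\frac12\|A(u\circ u)-b\|_2^2$ from a small initialization that encodes the cost. They proved linear convergence for strictly feasible programs, at a rate that depends on $b$ and vanishes with the initialization. We give an explicit stepsize rule under which the same iteration converges globally at a linear rate that depends only on $A$. This holds for every feasible $b$ and every positive initialization, and these enter the iteration count only through an additive logarithm. We deduce that gradient descent reaches distance $\ep$ from the optimal set of any feasible linear program with positive costs in $O(\log(1/\ep))$ iterations. Under the original stepsize condition, a strictly feasible program with three variables needs $\Omega(1/\ep)$ iterations. The rule uses approximate eigenvalues of one $m\times m$ matrix per cycle of steps, where $m$ is the number of constraints, and its constants are exponential in $m$. For constant stepsizes we prove an $\widetilde O(1/k^2)$ bound on the loss, again without strict feasibility. The exponent $2$ is optimal.
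\end{abstract}

\section{Introduction}

When a loss has many minimizers, the training algorithm decides which one is found. Diagonal linear networks, in which each coefficient is a product of two trainable weights, are the standard model for this effect. Gradient descent (GD) on such a network, started near the origin, favors solutions of small $\ell_1$-norm \cite{VKR,Wood}.

Wang, Ghosal and Mazumder \cite{WGM} turned this bias into a method for the linear program (LP)
\begin{equation}\label{lp}
\min_x~c^\T x\quad\text{s.t.}\quad x\in\cX:=\{x\in\R^n: Ax=b,\ x\ge0\},
\end{equation}
where $A\in\R^{m\times n}$ and $c>0$. A general cost reduces to this case once a bound on an optimal solution is known. The method applies GD to $f(u):=\frac12\|A(u\circ u)-b\|_2^2$, where $\circ$ is the entrywise product, starting from $u^0_i=e^{-c_i/(2\lambda)}$.

Their main result \cite[Theorem 3.4]{WGM} assumes that $A$ has full row rank and that $\cX$ contains a positive vector. It states that $f(u^k)\le(1-\gamma)^kf(u^0)$ for a small constant stepsize $\eta$, with $\gamma=\gamma(A,b,u^0,\eta)$. The limit solves an entropy-regularized LP with regularization strength $\lambda$ and a perturbed cost \cite[Theorem 3.5]{WGM}.

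An accurate solution of \eqref{lp} requires a small $\lambda$. However, the constant $\gamma$ is proportional to a lower bound on the coordinates of $u^k\circ u^k$, so it is exponentially small in $1/\lambda$. The theorem also says nothing when $\cX$ lies on the boundary of the orthant. This raises the following question.
\begin{itemize}
\item Can reparametrized GD converge at a linear rate that is independent of the initialization and of $b$, and thereby solve the LP itself in $O(\log(1/\ep))$ iterations?
\end{itemize}
We show that it can, by changing only the stepsizes.

\subsection*{Our contributions}

\noindent$\bullet$ We give a stepsize rule (Algorithm~\ref{alg}) for which $u^k\circ u^k$ is within $\ep$ of a feasible limit after
\[
C(A)\cdot\big(1+\|\log u^0\|_\infty+\log(1+\|b\|_2)+\log(1/\ep)\big)
\]
iterations, where $C(A)$ is explicit (Theorem~\ref{thm:main}). The only assumption is $\cX\ne\emptyset$. The dependence on $u^0$ and on $\ep$ is optimal among steps that change each coordinate by a bounded factor.

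\smallskip\noindent$\bullet$ We show that this rule solves \eqref{lp} to distance $\ep$ in $O(\log(1/\ep))$ iterations (Theorem~\ref{thm:lp}). The LP may be degenerate, may have many optimal solutions, and need not be strictly feasible.

\smallskip\noindent$\bullet$ For constant stepsizes we prove $f(u^k)=\widetilde O(1/k^2)$ for every feasible $b$, with logarithmic dependence on $u^0$. We also make the rate of \cite{WGM} explicit (Theorem~\ref{thm:const}). Without strict feasibility, no bounded stepsize sequence that keeps the iterates positive improves the exponent $2$ (Proposition~\ref{prop:lower}).

\smallskip
The next example shows that a better analysis of the original stepsizes could not give the second result.

\begin{example}[A degenerate vertex]\label{ex}
Let
\[
A=\begin{bmatrix}1&1&0\\0&1&-1\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\end{bmatrix},\qquad c=1_3 .
\]
Then $\cX=\{(1-s,s,s):0\le s\le1\}$, the assumptions of \cite{WGM} hold, and the unique solution is $x^*=(1,0,0)$. For every $\lambda$ and every stepsize sequence allowed in \cite{WGM}, we prove that $\|u^k\circ u^k-x^*\|_1\ge1/(k+1)$ for all $k$. Here $x^*$ has fewer than $m$ positive entries. Such degeneracy is typical of basis pursuit with a sparse signal and of the assignment problem.
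\end{example}

\subsection*{Related Works}

The closest results allow solutions on the boundary but give sublinear global rates. Bhaya, Mirandola and Verdun \cite{BMV} study GD in squared variables for smooth convex losses. They prove an $O(1/k)$ bound on the loss, convergence of the iterates, and a local linear rate under strict complementarity. Malitsky and Posch \cite{MP} prove an $O(1/k)$ bound for entropic mirror descent on linear systems with Polyak-type stepsizes. They also obtain a linear rate that depends on the smallest entry of the limit. Both papers use the Kullback--Leibler divergence as a Lyapunov function, and we follow them in this. The effect of the stepsize on the limit is studied in \cite{Even,Cheng}, and the small-initialization error of gradient flow in \cite{WAH}. For the Sinkhorn algorithm without strict feasibility, Wang \cite{Wang1,Wang2} proves rates $O(k^{-1}\log k)$ and $O(1/k)$, which parallel our residual bound for constant stepsizes.

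Davis, Drusvyatskiy and Jiang \cite{DDJ} showed that alternating short and long steps gives $O(\log^2(1/\ep))$ complexity under fourth-order growth; see also \cite{DD}. The theorem of \cite{DDJ} is local, its constants depend on the minimizer, and it requires the Hessian to have constant rank along the solution set. A local theorem cannot answer our question, because the initialization tends to the stationary point $u=0$ as $\lambda\to0$ and the limit moves with $\lambda$.

Other first-order methods are known to solve LPs at a linear rate \cite{AHLL}, including at a rate governed by the constraint matrix alone \cite{CHTV}. Our results concern what plain GD on a diagonal linear network can do. They do not improve the complexity of linear programming.

\section{Reparametrized gradient descent}\label{sec:alg}

Throughout, $\cX\neq\emptyset$, $A\ne0$ and $u^0>0$. With $x^k:=u^k\circ u^k$ and $r^k:=Ax^k-b$, GD on $f$ is
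\begin{equation}\label{gd}
u^{k+1}=u^k-\eta_k\nabla f(u^k)=u^k\circ(1_n-2\eta_kA^\T r^k).
\end{equation}
The stepsize condition of \cite[Lemma 2.1]{WGM} is
\begin{equation}\label{old}
0<\eta_k\le\min\Big\{\frac1{4\|A^\T r^k\|_\infty},\ \frac1{5\|A\|_2^2\|x^k\|_\infty}\Big\}.
\end{equation}

Writing $A$ and $b$ in an orthonormal basis of the range of $A$ does not change $f$. Dividing both by a positive scalar only rescales the stepsizes. We therefore assume, without loss of generality, that \emph{$A$ has rank $m$ and its largest Euclidean column norm is $1$}. Let $A_\cI$ be the submatrix with columns in $\cI$, and define
\begin{equation}\label{consts}
\kappa:=\max_{A_\cI\text{ invertible}}\ \max_{\|v\|_2=1}\|A_\cI^{-1}v\|_1,\qquad
N:=\sum_{j=0}^m\binom nj,\qquad
\theta_0:=\frac1{2000\cdot2^mN\kappa^2}.
\end{equation}
These numbers depend only on $A$. Let $H(x):=A\,\mathrm{diag}(x)A^\T$. For an integer $t\ge1$, let $j(t)$ be the largest $j$ such that $2^{j-1}$ divides $t$. The sequence $j(t)$ begins $1,2,1,3,1,2,1,4$.

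\begin{algorithm}[h!]
\caption{Reparametrized GD with spectral cycles}\label{alg}
Given $u^0>0$ and $\theta\in(0,\theta_0]$, repeat the following cycle from the current point $x=u\circ u$.
\begin{itemize}
\item Let $\rho:=\|Ax-b\|_2$. If $\rho=0$, stop; all later iterates are defined to equal the current one.
\item Find $\sigma_1\ge\dots\ge\sigma_m\ge0$ such that $\sigma_j$ is within $\rho$ of the $j$-th largest eigenvalue of $H(x)$.
\item Let $s$ be the number of indices with $\sigma_j>\rho/\theta$. Set $h^{(j)}:=1/\sigma_j$ for $j\le s$, and $h^{(s+1)}:=\theta/\rho$.
\item For $t=1,\dots,2^s$, take the step \eqref{gd} with stepsize $h^{(j(t))}/4$.
\end{itemize}
\end{algorithm}

The index $k$ always counts gradient steps. We measure progress by
\[
\Psi(x):=\min_{y\in\cX}\KL(y,x),\qquad V(x):=\Psi(x)+\frac\theta3\|Ax-b\|_2,
\]
where $\KL(y,x):=\sum_i\big(y_i\log(y_i/x_i)-y_i+x_i\big)\ge0$.

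\begin{lemma}[Per-cycle decrease]\label{lem:cycle}
Consider a cycle of Algorithm~\ref{alg} that starts at $x>0$ with $\rho=\|Ax-b\|_2>0$ and ends at $x^+$. Every iterate of the cycle satisfies $\|r^k\|_2\le2\rho$. Every step satisfies $\frac12u^k\le u^{k+1}\le\frac32u^k$ and $\|x^{k+1}-x^k\|_1\le4\kappa\rho$. Moreover,
\begin{equation}\label{dec}
V(x^+)\le V(x)-\theta\rho/6 .
\end{equation}
\end{lemma}

A constant stepsize lowers $\Psi$ by an amount of order $\rho^2$. The decrease in \eqref{dec} is of order $\rho$, and it takes at most $2^m$ steps however ill-conditioned $H(x)$ is.

\subsection{A dual viewpoint}

This subsection is motivation and is not used in the proofs. Up to second-order terms, \eqref{gd} keeps $x$ in the form $x^0\circ\exp(A^\T\nu)$ and performs GD in $\nu$, with stepsize $4\eta_k$, on
\[
\Phi(\nu)=\sum_ix^0_ie^{(A^\T\nu)_i}-b^\T\nu .
\]
This function has gradient $Ax-b$ and Hessian $H(x)$. The last step of a cycle is scaled to move $\nu$ by about $\theta$. It would be unstable along the eigenvectors with $\sigma_j>\rho/\theta$, so the preceding steps remove those components of the residual. The step $1/\sigma_j$ removes component $j$ but disturbs components $1,\dots,j-1$, which must then be removed again. This produces the order $j(t)$.

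If $\Psi$ were always $O(\rho)$, then \eqref{dec} would give a linear rate at once. This fails on plateaus, where a tiny coordinate has to grow before the loss can fall. We show that each plateau is governed by the distance from $b$ to a cone generated by columns of $A$ (Lemma~\ref{lem:gap}). There are at most $N$ such distances. Each accounts for only logarithmically many cycles, \emph{however small it is}. This is why the rate does not depend on $b$.

\subsection{Connections to other stepsize schedules}

On a quadratic, GD with the reciprocal eigenvalues as stepsizes terminates finitely; this is classical. Recursive interlacing of long and short steps appears in the big-step-little-step method for multiscale strongly convex objectives \cite{BSLS} and in fractal Chebyshev schedules \cite{AGZ}. The silver schedule \cite{AP} uses the same binary order as ours. The cap $\theta/\rho$ plays the role of gradient-norm regularization in Newton's method for quasi-self-concordant functions \cite{Doikov}. We borrow these ideas. What is new here is the global analysis, uniform in $b$ and $u^0$, and the proof that the long steps preserve the bias toward the solutions of \eqref{lp}.

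\section{Convergence guarantees}

The size of $b$ and of the initialization enters our bounds through
\[
\Lambda:=\|\log x^0\|_\infty+\log\big(6\kappa n(1+\|b\|_2)\big).
\]

\subsection{Global convergence}

\begin{theorem}[Uniform global linear convergence]\label{thm:main}
Let $\cX\ne\emptyset$, $u^0>0$ and $\theta\in(0,\theta_0]$. The iterates $x^k$ of Algorithm~\ref{alg} converge to a point $x^\infty\in\cX$. For every $\ep\in(0,1]$,
\[
\|x^k-x^\infty\|_1\le\ep\quad\text{and}\quad f(u^k)\le\frac{\ep^2}2
\qquad\text{for all}\quad k\ge\frac8{\theta\theta_0}\Big(\Lambda+\log\frac1{\theta\ep}\Big).
\]
\end{theorem}

With $\theta=\theta_0$, the theorem gives
\[
f(u^k)\le\tfrac12\exp\big(-\tfrac14\theta_0^2(k-k_0)\big)\qquad\text{for all } k\ge k_0:=8\theta_0^{-2}\big(\Lambda+\log(1/\theta_0)\big).
\]
The rate $\gamma(A,b,u^0,\eta)$ of \cite{WGM} is thus replaced by a function of $A$ alone, and strict feasibility is no longer needed. Some delay $k_0$ is unavoidable, since the iterates must first leave the neighborhood of the origin (Proposition~\ref{prop:lower}).

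\subsection{Limit point as an approximate solution}

Let $\cX^*$ be the optimal set of \eqref{lp} and $v^*$ the optimal value. As $c>0$, the set $\cX^*$ is nonempty and compact. Fix $M\ge1$ with $\|x\|_\infty\le M$ on $\cX^*$. Hoffman's theorem \cite{Hoffman} states that the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. Hence there is $\Delta>0$ such that
\begin{equation}\label{sharp}
c^\T y-v^*\ge\Delta\,\dist_1(y,\cX^*)\qquad\text{for all }y\in\cX,
\end{equation}
where $\dist_1$ is the $\ell_1$-distance.

\begin{theorem}[Solving the LP]\label{thm:lp}
Let $\cX\ne\emptyset$ and $c>0$. Put
\[
\Gamma(\theta):=1+\frac{2\|c\|_\infty}\Delta+\log\frac{6\kappa^2n(1+\|b\|_2)}\theta ,
\]
and fix $\theta\in(0,\theta_0]$ with $12\,\theta\,\Gamma(\theta)\le\theta_0$. Given $\ep\in(0,1]$, run Algorithm~\ref{alg} from
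\[
u_i^0=e^{-c_i/(2\lambda)},\qquad\lambda=\frac\Delta{2\log(3nM/\ep)}.
\]
Then
\[
\dist_1(x^k,\cX^*)\le\ep\qquad\text{for all}\quad k\ge\frac{8\Gamma(\theta)}{\theta\theta_0}\log\frac{3nM}\ep .
\]
In particular, $\dist_1(x^\infty,\cX^*)\le3nMe^{-\Delta/(2\lambda)}$.
\end{theorem}

Every sufficiently small $\theta$ is admissible, and this choice does not depend on $\ep$. As in \cite{WGM}, discretization perturbs the cost. The perturbation does not have to vanish with $\ep$; it only has to be smaller than $\Delta$. For the exact entropy-regularized LP, an error exponentially small in $1/\lambda$ was established in \cite{CSM,Weed}. Theorem~\ref{thm:lp} shows that GD attains such an error in $O(1/\lambda)$ steps.

\begin{remark}[Limitations]
We have $1/\theta_0\le2000(2n+2)^m\kappa^2$. So the constant in Theorem~\ref{thm:main} is polynomial in $n$ and $\kappa$ for fixed $m$, but exponential in $m$. We do not know whether this is necessary. Each cycle needs an $m\times m$ eigenvalue computation. Choosing the parameters requires an upper bound on $\kappa$, which may replace $\kappa$ throughout. Theorem~\ref{thm:lp} also requires valid values of $\Delta$ and $M$. We have not optimized the constants or run numerical experiments.
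\end{remark}

\subsection{Constant stepsizes}

The same tools give bounds for the original method. Those in (1) and (2) below contain no factor exponential in the dimension beyond what $\kappa$ itself may contain.

\begin{theorem}[Constant stepsizes]\label{thm:const}
Let $\cX\neq\emptyset$ and $S:=\kappa(\|r^0\|_2+\|b\|_2)+\|x^0\|_1$. Run \eqref{gd} with $\eta_k=\eta\in(0,1/(5S)]$. Then $\|r^k\|_2$ is nonincreasing, and the following hold with an absolute constant $C$.
\begin{enumerate}
\item[(1)] For all $k\ge1$, \quad $\displaystyle\|r^k\|_2\le C\kappa^2\,\frac{\Lambda+\log(1+\eta k)}{\eta k}$.
\item[(2)] Let $\mu:=\inf_{y\in\cX}\lambda_{\min}(H(y))$. If $\|r^k\|_2\le\mu/(2\kappa)$, then $\|r^{k+1}\|_2\le(1-\eta\mu)\|r^k\|_2$.
\item[(3)] If $\bar x\in\cX$ is positive, then for all $k\ge0$,
\[
\|r^{k+1}\|_2\le\Big(1-\eta\,\lambda_{\min}(AA^\T)\,e^{-C\kappa(\Lambda+\|\log\bar x\|_\infty)}\Big)\|r^k\|_2 .
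\]
\end{enumerate}
\end{theorem}

Part (1) gives $f(u^k)=\widetilde O(1/k^2)$, where the general bound of \cite{BMV} is $O(1/k)$. Part (3) is \cite[Theorem 3.4]{WGM} with an explicit stepsize and rate. In part (2), $\mu>0$ whenever every vertex of $\cX$ has $m$ positive entries. Indeed, each $y\in\cX$ dominates a convex combination of vertices, and $\lambda_{\min}(H(\cdot))$ is concave and monotone. For such nondegenerate problems, constant stepsizes already give an eventual rate that is independent of $u^0$, although it depends on $b$.

\subsection{Lower bounds}

\begin{proposition}\label{prop:lower}
Consider \eqref{gd} with positive stepsizes and $u^k>0$ for all $k$.
\begin{enumerate}
\item[(1)] Suppose $\frac12u^k\le u^{k+1}\le\frac32u^k$ for all $k$. Then $\|r^k\|_2\ge\|b\|_2-(9/4)^k\|x^0\|_1$. If $\cX$ contains no positive vector, then also $\|r^k\|_2\ge4^{-k}\min_ix^0_i/\kappa$.
\item[(2)] If $\cX$ contains no positive vector and $\sup_k\eta_k<\infty$, then $\sum_k\|r^k\|_2=\infty$.
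\item[(3)] In Example~\ref{ex}, let $u^0=\alpha1_3$ with any $\alpha>0$, and let the stepsizes satisfy \eqref{old}. Then $\|x^k-x^*\|_1\ge1/(k+1)$ for all $k\ge0$.
\end{enumerate}
\end{proposition}

By (1), the terms $\|\log x^0\|_\infty$ and $\log(1/\ep)$ in Theorem~\ref{thm:main} are both needed for steps of this kind. By (2), Theorem~\ref{thm:main} requires unbounded stepsizes, and the power of $k$ in Theorem~\ref{thm:const}(1) cannot be improved. By (3), Theorem~\ref{thm:lp} improves exponentially, in its dependence on $\ep$, on what is possible under \eqref{old}.

\appendix

\section{Notations in the proofs}

We write $\|\cdot\|$ for the Euclidean and operator norms. Scalar functions act on vectors entrywise. We put $h_k:=4\eta_k$ and
\[
\tau_K:=\sum_{k<K}h_k,\qquad Q_K:=\sum_{k<K}h_k^2\|r^k\|^2,\qquad
\omega(x):=\log\max\Big\{6\kappa n,\ \frac{2\kappa\|Ax-b\|}{\min_ix_i}\Big\}.
\]
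The normalization of the columns gives
\begin{equation}\label{norms}
\|Ad\|\le\|d\|_1,\qquad\|A^\T v\|_\infty\le\|v\|,\qquad\|H(x)-H(y)\|\le\|x-y\|_1 .
\end{equation}
We have $N\ge\max\{n,2^m\}$ and $\kappa\ge\sqrt m$. For the latter, each row of $A_\cI^{-1}$ has inner product $1$ with a column of $A$, so it has norm at least $1$. Thus the mean of $\|A_\cI^{-\T}\zeta\|^2$ over $\zeta\in\{\pm1\}^m$ is at least $m$, while each term is at most $\kappa^2$.

Appendix~\ref{app:tech} collects technical results. They do not depend on Appendices~\ref{app:cycle}--\ref{app:lower}.

\section{Proof of Lemma~\ref{lem:cycle}}\label{app:cycle}

Let $T:=2^s\le2^m$. Let $x_t$ and $r_t$ be the iterate and the residual after $t$ steps of the cycle. Define
\[
E:=8\cdot2^m\kappa\rho^2,\qquad\delta:=8\sqrt m\,2^m\kappa\theta .
\]
By \eqref{consts}, $2^m\delta\le1/250$. Every $h=h^{(j)}$ is at most $\theta/\rho$, so
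\begin{equation}\label{hE}
h\sqrt m\,E\le\delta\rho .
\end{equation}
Also, $0\le h^{(j)}\sigma_i\le1$ whenever $i\ge j$.

Let $q_1,\dots,q_m$ be orthonormal eigenvectors of $H(x)$, in order of decreasing eigenvalue. Set $\widehat H:=\sum_i\sigma_iq_iq_i^\T$, so that $\|\widehat H-H(x)\|\le\rho$. Define $\xi_t$ by
\begin{equation}\label{rec}
r_t=(I-h\widehat H)r_{t-1}+h\xi_t,\qquad h=h^{(j(t))}.
\end{equation}
We prove by induction on $t=1,\dots,T$ that
\begin{equation}\label{ind}
\|\xi_t\|\le E,\qquad\|r_t\|\le\|r_{t-1}\|+2\delta\rho .
\end{equation}
Assume \eqref{ind} for all earlier steps. Write $j=j(t)$, $h=h^{(j)}$ and $r=r_{t-1}$.

\smallskip\noindent\emph{Step 1: the matrix $H$ moves little.}
The residuals $r_0,\dots,r_{t-1}$ have norm at most $(1+2T\delta)\rho\le2\rho$. Hence $h\|r\|\le2\theta\le1$, and the same bound holds at the earlier steps. So Lemma~\ref{lem:step} applies to steps $1,\dots,t$. In particular, the iterates stay positive and each earlier step moves $x$ by at most $4\kappa\rho$ in $\ell_1$. For $G:=H(x_{t-1})-\widehat H$, \eqref{norms} gives
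\begin{equation}\label{Gr}
\|Gr\|\le\big(4\kappa(t-1)+1\big)\rho\cdot2\rho\le(8t-6)\kappa\rho^2\le E .
\end{equation}

\smallskip\noindent\emph{Step 2: the unstable components are small.}
Fix $i<j$ and let $t':=t-2^{i-1}$. Since $2^i$ divides $t$, we have $t'\ge1$ and $j(t')=i$. Also $j(l)<i$ for $t'<l<t$. Step $t'$ uses $h^{(i)}=1/\sigma_i$, so \eqref{rec} gives $|q_i^\T r_{t'}|\le E/\sigma_i$. Each step $l$ with $t'<l<t$ uses some $h'$ with $h'\sigma_i\le1$. It preserves this bound, because
\[
|q_i^\T r_l|\le(1-h'\sigma_i)E/\sigma_i+h'E=E/\sigma_i .
\]
Thus $\sigma_i|q_i^\T r|\le E$ for all $i<j$.

Split $r=r'+r''$, where $r'$ is the orthogonal projection of $r$ onto the span of $q_1,\dots,q_{j-1}$. By \eqref{hE} and \eqref{Gr},
\begin{equation}\label{small}
h\|\widehat Hr'\|\le\delta\rho,\qquad h\|Gr\|\le\delta\rho .
\end{equation}
On the span of the remaining eigenvectors, which contains $r''$, we have $0\preceq h\widehat H\preceq I$.

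\smallskip\noindent\emph{Step 3: closing the induction.}
Let $z:=\frac h2A^\T r$, so that $\|z\|_\infty\le h\rho$. Corollary~\ref{cor:prox}(a) and \eqref{small} give
\[
\|x_{t-1}\circ z\|_1\le\frac\kappa2\,h\|H(x_{t-1})r\|\le\frac\kappa2\big(\|r''\|+2\delta\rho\big)\le2\kappa\rho .
\]
By Lemma~\ref{lem:step}(b), $\xi_t=-Gr+h^{-1}A(x_{t-1}\circ z\circ z)$. Therefore $\|\xi_t\|\le(8t-6)\kappa\rho^2+2\kappa\rho^2\le E$. Next,
\[
r_t=\big[r'+(I-h\widehat H)r''\big]-h\widehat Hr'+h\xi_t .
\]
The bracket has norm at most $\|r\|$ by orthogonality. Each of the other two terms has norm at most $\delta\rho$. This proves \eqref{ind}. It follows that $\|r_t\|\le2\rho$ for all $t\le T$, and Lemma~\ref{lem:step} gives the assertions about individual steps.

\smallskip\noindent\emph{Step 4: decrease of $V$.}
By \eqref{small} and $h\|r\|\le2\theta$,
\[
h^2r^\T H(x_{t-1})r=h^2(r'')^\T\widehat Hr''+h\,r^\T(h\widehat Hr'+hGr)\le h\|r\|^2+4\theta\delta\rho .
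\]
Since $\delta\ge16\kappa\theta$, we also have $\kappa h^2\|r\|^3\le8\kappa\theta^2\rho\le\theta\delta\rho/2$. Lemma~\ref{lem:step}(c) now yields
\[
\Psi(x_t)\le\Psi(x_{t-1})-\tfrac13h\|r_{t-1}\|^2+3\theta\delta\rho .
\]
Sum over $t$, and keep the negative term only for $t=T$, where $h=\theta/\rho$. Put $a:=\|r_{T-1}\|/\rho$. Then $\|r_T\|\le(a+2\delta)\rho$, and
\[
V(x_T)-V(x_0)\le\frac{\theta\rho}3\big(-a^2+a-1+(9T+2)\delta\big)
\le\frac{\theta\rho}3\Big(-\frac34+\frac{11}{250}\Big)\le-\frac{\theta\rho}6 .
\]
This proves \eqref{dec}. \qed

\section{Proof of Theorem~\ref{thm:main}}

We prove a more detailed statement, which is also used for Theorem~\ref{thm:lp}.

\begin{lemma}\label{lem:detail}
In the setting of Theorem~\ref{thm:main}, let $L_\ep:=\Lambda+\log(1/(\theta\ep))$. There is an index $K\le8L_\ep/(\theta\theta_0)$ such that
\[
\|r^K\|\le\ep,\qquad\sum_{k\ge K}\|x^{k+1}-x^k\|_1\le\ep,\qquad Q_K\le30\,\frac\theta{\theta_0}L_\ep .
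\]
\end{lemma}

\begin{proof}
Let $J:=6L_\ep$. Number the cycles from $0$. Let $\rho_q$, $V_q$ and $\omega_q$ be the values of $\|Ax-b\|$, $V$ and $\omega$ at the start of cycle $q$. Let $p\ge0$ be any integer such that $\rho_q>e^{-J}$ for all $q<p$, and let $K\le2^mp$ be the number of steps in the first $p$ cycles. We first bound $p$.

\smallskip\noindent\emph{Step 1: a bound on $\omega_q$.}
By Lemma~\ref{lem:cycle}, every step satisfies $h_k\|r^k\|\le2\theta$. Hence
\begin{equation}\label{Qp}
Q_K\le4\cdot2^m\theta^2p,\qquad\tau_K\le2^mp\,\theta e^J\le pe^J .
\end{equation}
The inequality $\log y\le y-1$ with $y=\theta^2(1+p)$ gives $\log(1+p)\le\theta^2p+2\log(1/\theta)$. Thus $\Lambda+\log(1+\tau_K)\le3J+\theta^2p$. By Lemma~\ref{lem:log},
\[
\omega_q\le\Omega:=35\kappa(J+2^m\theta^2p)\qquad(0\le q\le p).
\]
Now apply Lemma~\ref{lem:gap}, and use $\log(6\kappa n)\le2\kappa n\le2\kappa N$. For each $q<p$ we obtain a number $\beta_q$ in a fixed set $\cB$ of at most $N$ elements, such that
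\begin{equation}\label{label}
\beta_q\le2\rho_q,\qquad V_q\le11N\kappa^2\rho_q+\kappa\beta_q\Omega .
\end{equation}

\smallskip\noindent\emph{Step 2: counting cycles.}
We divide the cycles $q<p$ into two classes.

\textbf{(Case 1)} $V_q\le22N\kappa^2\rho_q$. By \eqref{dec}, $V_{q+1}\le V_q\exp\big(-\theta/(132N\kappa^2)\big)$. Lemma~\ref{lem:gap} and \eqref{init} give
\[
V_0\le(14\kappa\Lambda+1)\frac{e^\Lambda}{6\kappa}\le3\Lambda e^\Lambda\le e^{3\Lambda}.
\]
For $q<p$ we have $V_q\ge\theta e^{-J}/3$, so $\log(V_0/V_q)\le4J$. Since $V_q$ is nonincreasing, the number of cycles in this class is at most
\[
1+528N\kappa^2J/\theta\le529N\kappa^2J/\theta .
\]

\textbf{(Case 2)} $V_q>22N\kappa^2\rho_q$. Then \eqref{label} gives $V_q<2\kappa\beta_q\Omega$, so $\beta_q>0$. Fix $\beta\in\cB$ and consider the cycles of this class with $\beta_q=\beta$. From the first of them onward, $V$ lies in $[0,2\kappa\beta\Omega]$ at the start of every cycle. Each of them lowers $V$ by at least $\theta\rho_q/6\ge\theta\beta/12$. So there are at most $24\kappa\Omega/\theta$ of them, whatever the value of $\beta$. The whole class has at most $24N\kappa\Omega/\theta$ cycles.

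Adding the two counts and inserting $\Omega$, we get
\[
p\le1369\,N\kappa^2J/\theta+840\cdot2^mN\kappa^2\theta\,p\le1369\,N\kappa^2J/\theta+0.42\,p .
\]
Hence $p\le2400N\kappa^2J/\theta$, or equivalently
\begin{equation}\label{pbound}
2^mp\le\frac{1.2\,J}{\theta\theta_0}.
\end{equation}

\smallskip\noindent\emph{Step 3: the remaining path.}
By \eqref{pbound}, there is a first index $p$ with $\rho_p\le e^{-J}$, and the estimates above apply to it. The bounds on $K$ and $Q_K$ follow from \eqref{Qp} and \eqref{pbound}, and $\|r^K\|\le e^{-J}\le\ep$. Moreover $\Omega\le77\kappa J$, so Lemma~\ref{lem:gap} gives
\[
V_p\le(7\kappa\Omega+\theta/3)\rho_p\le540\kappa^2Je^{-J}.
\]
By Lemma~\ref{lem:cycle},
\[
\sum_{k\ge K}\|x^{k+1}-x^k\|_1\le4\cdot2^m\kappa\sum_{q\ge p}\rho_q\le\frac{24\cdot2^m\kappa V_p}\theta\le\theta^{-3}e^{-J/2}\le\ep .
\]
The third inequality uses $12960\cdot2^m\kappa^3\le\theta^{-2}$ and $J\le e^{J/2}$.
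\end{proof}

\subsubsection*{Completing the proof of Theorem~\ref{thm:main}}
By Lemma~\ref{lem:detail}, the sequence $x^k$ has finite length, so it converges to some $x^\infty\ge0$. By \eqref{dec}, $\rho_q\to0$, so $x^\infty\in\cX$. For $k\ge K$ we have $\|r^k\|\le\|x^k-x^\infty\|_1\le\ep$. \qed

\section{Proof of Theorem~\ref{thm:lp}}

\begin{lemma}\label{lem:round}
Suppose that $x>0$ satisfies $\log x=-c/\lambda+A^\T v-w$ for some $v\in\R^m$ and some $w$ with $\|w\|_\infty\le\Delta/(2\lambda)$. If $nMe^{-\Delta/(2\lambda)}<1$, then
\[
\dist_1(x,\cX^*)\le\kappa\|Ax-b\|+nMe^{-\Delta/(2\lambda)}.
\]
\end{lemma}

\begin{proof}
Let $x^*\in\cX^*$ be nearest to $x$ in $\ell_1$. Decompose $x-x^*=d'+g$ as in Lemma~\ref{lem:conf}, and let $a:=\|g\|_1$. Then
\[
\dist_1(x,\cX^*)=\|d'\|_1+a\le\kappa\|Ax-b\|+a .
\]
We may assume $a>0$. The point $y:=x^*+g$ lies entrywise between $x^*$ and $x$, so $y\in\cX$. Also $\dist_1(y,\cX^*)\ge\dist_1(x,\cX^*)-\|d'\|_1=a$. By \eqref{sharp}, $c^\T g\ge\Delta a$. Since $Ag=0$,
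\[
g^\T\log x=-c^\T g/\lambda-w^\T g\le-a\Delta/(2\lambda).
\]

For a lower bound, put $a':=\min\{a,1\}$ and $p_i:=|g_i|/a$. If $g_i<0$, then $x_i<x_i^*\le M$. If $g_i>0$, then $x_i\ge g_i\ge a'p_i$. In both cases, $g_i\log x_i\ge|g_i|\log(a'p_i/M)$. Since $\sum_ip_i\log p_i\ge-\log n$, we obtain
\[
g^\T\log x\ge a\log\frac{a'}{nM}.
\]
Therefore $a'\le nMe^{-\Delta/(2\lambda)}<1$, and so $a=a'$.
\end{proof}

\subsubsection*{Completing the proof of Theorem~\ref{thm:lp}}
Let $\ell:=\Delta/(2\lambda)=\log(3nM/\ep)\ge1$ and $\ep':=e^{-\ell}/\kappa$. Since $\log x^0=-c/\lambda$,
\[
L_{\ep'}=\frac{2\|c\|_\infty}\Delta\,\ell+\ell+\log\frac{6\kappa^2n(1+\|b\|)}\theta\le\Gamma(\theta)\,\ell .
\]
Let $K\le8\Gamma(\theta)\ell/(\theta\theta_0)$ be the index that Lemma~\ref{lem:detail} provides for $\ep'$. Summing Lemma~\ref{lem:step}(a) over $k<K$ gives $\log x^K=-c/\lambda+A^\T v-w$, where
\[
\|w\|_\infty\le\tfrac25Q_K\le12\,\frac\theta{\theta_0}\Gamma(\theta)\,\ell\le\ell .
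\]
As $nMe^{-\ell}=\ep/3<1$, Lemma~\ref{lem:round} applies to $x^K$. For $k\ge K$ we conclude that
\[
\dist_1(x^k,\cX^*)\le\ep'+\kappa\ep'+nMe^{-\ell}\le3nMe^{-\ell}=\ep .
\]
The bound on $x^\infty$ follows by letting $k\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:const}}

Let $h=4\eta\le4/(5S)$. We show by induction that $x^k>0$, $\|r^k\|\le\|r^0\|$ and $\|x^k\|_1\le S$. This is clear for $k=0$. Suppose it holds up to index $k$. Then
\begin{equation}\label{short}
h\|H(x^k)\|\le4/5,\qquad h\kappa\|r^k\|\le4/5 .
\end{equation}
So Lemma~\ref{lem:step} applies, with $\|z\|_\infty\le2/5$. The matrix $\widetilde H$ in part (b) of that lemma satisfies $\frac45hH(x^k)\preceq h\widetilde H\preceq\frac{24}{25}I$. Hence
\begin{equation}\label{contr}
\|r^{k+1}\|\le\big(1-3\eta\,\lambda_{\min}(H(x^k))\big)\|r^k\| .
\end{equation}

To bound $x^{k+1}$ we adapt the argument of \cite[Lemma 3.2]{WGM}. By Lemma~\ref{lem:conf}, $x^{k+1}=d'+g$ with $0\le g\le x^{k+1}$, $Ag=0$ and $\|d'\|_1\le\kappa(\|r^0\|+\|b\|)$. Using $\KL(g,x^0)\ge0$ and then Lemma~\ref{lem:step}(a), we get
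\[
\|g\|_1-\|x^0\|_1\le g^\T\log(g/x^0)\le g^\T\log(x^{k+1}/x^0)\le0 .
\]
So $\|x^{k+1}\|_1\le S$, and the induction is complete.

Write $\Psi_k:=\Psi(x^k)$. By \eqref{short} and Lemma~\ref{lem:step}(c),
\begin{equation}\label{psidec}
\Psi_{k+1}\le\Psi_k-\tfrac4{25}h\|r^k\|^2 .
\end{equation}
Lemma~\ref{lem:gap} and \eqref{init} give $\Psi_0\le14\kappa\Lambda\|r^0\|$. Thus $Q_k\le\frac{25}4h\Psi_0\le70\Lambda$ for all $k$.

\smallskip\noindent(1) Fix $k\ge1$ and let $B:=49\kappa^2(71\Lambda+\log(1+hk))$. Lemmas~\ref{lem:log} and~\ref{lem:gap} give $\Psi_l\le B\|r^l\|$ for $l\le k$. So $\Psi_{l+1}\le\Psi_l-\frac{4h}{25B^2}\Psi_l^2$. While $\Psi_l$ remains positive, $1/\Psi_l$ therefore grows by at least $\frac{4h}{25B^2}$ per step. Hence $\Psi_l\le25B^2/(4hl)$ for $1\le l\le k$. Take $l=\lceil k/2\rceil$ and sum \eqref{psidec} from $l$ to $k$. Since the residual norms are nonincreasing,
\[
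\frac{4h}{25}\cdot\frac k2\,\|r^k\|^2\le\Psi_l\le\frac{25B^2}{2hk}.
\]
This gives $\|r^k\|\le25B/(2hk)$, which is the claim.

\smallskip\noindent(2) By Corollary~\ref{cor:prox}(c) and \eqref{norms}, $\lambda_{\min}(H(x^k))\ge\mu-\kappa\|r^k\|\ge\mu/2$. Now apply \eqref{contr}.

\smallskip\noindent(3) Inequality \eqref{loggen} with $A\bar x=b$ and $Q_k\le70\Lambda$ gives $\|\log x^k\|_\infty\le144\kappa(\Lambda+\|\log\bar x\|_\infty)$. Apply \eqref{contr} together with $H(x^k)\succeq(\min_ix^k_i)AA^\T$. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

If $\cX$ contains no positive vector, then by convexity some coordinate $i$ vanishes on all of $\cX$. Corollary~\ref{cor:prox}(c) then gives
\begin{equation}\label{zero}
x_i^k\le\kappa\|r^k\| .
\end{equation}

\noindent(1) We have $4^{-k}x^0\le x^k\le(9/4)^kx^0$. Combine this with $\|r^k\|\ge\|b\|-\|x^k\|_1$ and with \eqref{zero}.

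\smallskip\noindent(2) Suppose $\sum_k\|r^k\|<\infty$. Then $\sum_k\eta_k|(A^\T r^k)_i|<\infty$. So the product of the positive factors $1-2\eta_k(A^\T r^k)_i$ has a positive limit, and so does $x_i^k$. This contradicts \eqref{zero}, since $r^k\to0$.

\smallskip\noindent(3) We use the data of Example~\ref{ex} without normalization, so $\|A\|^2=3$. Consider one step $x\mapsto x^+$ with stepsize $\eta$, and let $z=2\eta A^\T(Ax-b)$. Condition \eqref{old} gives $\|z\|_\infty\le1/2$ and $\eta\|x\|_\infty\le1/15$. Since $z_2-z_1=2\eta(x_2-x_3)\le2\eta x_2$,
\[
\frac{1-z_2}{1-z_1}\ge1-4\eta x_2 .
\]
By convexity, $(1-s)^{-2}\le1+15s/4$ on $[0,4/15]$. Therefore
\[
\frac{x_1^+}{x_2^+}\le\frac{x_1}{x_2}(1+15\eta x_2)\le\frac{x_1}{x_2}+1 .
\]
The ratio starts at $1$, so $x_2^k\ge x_1^k/(k+1)$. It follows that
\[
\|x^k-x^*\|_1\ge|1-x_1^k|+\frac{x_1^k}{k+1}\ge\frac1{k+1},
\]
as claimed. \qed

\section{Technical results}\label{app:tech}

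The first lemma and its corollary are standard proximity arguments; see \cite{Hoffman,ENV}. Corollary~\ref{cor:prox}(a) is a form of the bound on scaled projections of \cite{Stewart,Todd}. We give proofs to fix the constants.

\begin{lemma}\label{lem:conf}
Every $d\in\R^n$ can be written as $d=d'+g$, where $d'_i$ and $g_i$ lie between $0$ and $d_i$ for each $i$, $Ag=0$, and $\|d'\|_1\le\kappa\|Ad\|$.
\end{lemma}

\begin{proof}
Changing the signs of columns does not affect $\kappa$, so assume $d\ge0$. The polyhedron
\[
\{p\ge0: Ap=Ad,\ p_i=0\text{ whenever }d_i=0\}
\]
is pointed and contains $d$. Thus $d=d'+g$, where $d'$ is a convex combination of its vertices, $g\ge0$ and $Ag=0$. The support of a vertex indexes linearly independent columns, which extend to an invertible $A_\cI$. So each vertex equals $A_\cI^{-1}Ad$ padded with zeros, and has $\ell_1$-norm at most $\kappa\|Ad\|$.
\end{proof}

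\begin{corollary}\label{cor:prox}
\begin{enumerate}
\item[(a)] If $d=y\circ A^\T v$ with $y>0$, then $\|d\|_1\le\kappa\|Ad\|$.
\item[(b)] For $x,y\ge0$ there is $y'$, entrywise between $x$ and $y$, with $Ay'=Ay$ and $\|y'-x\|_1\le\kappa\|Ay-Ax\|$.
\item[(c)] For $x>0$, the minimizer $\pi$ of $\KL(\cdot,x)$ over $\cX$ satisfies $\|\pi-x\|_1\le\kappa\|Ax-b\|$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) In the decomposition of $d$ we have $0=g^\T A^\T v=\sum_ig_id_i/y_i\ge\sum_ig_i^2/y_i$. So $g=0$.

(b) Decompose $d=y-x$ and take $y'=x+d'$.

(c) The minimizer exists and is unique, by coercivity and strict convexity. Apply (b) with $y=\pi$. Moving an entry toward $x_i$ does not increase $\KL(\cdot,x)$, so $y'=\pi$.
\end{proof}

\begin{lemma}[One step]\label{lem:step}
Let $x>0$, $r=Ax-b$ and $h>0$, with $h\|r\|\le1$. Put $z:=\frac h2A^\T r$. Let $x^+:=x\circ(1_n-z)^2$ be the result of a step \eqref{gd} with stepsize $h/4$, and let $r^+:=Ax^+-b$. Then $\|z\|_\infty\le h\|r\|/2\le1/2$, and:
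\begin{enumerate}
\item[(a)] $\log x^+=\log x-hA^\T r-w$, where $0\le w_i\le\frac85z_i^2\le\frac25h^2\|r\|^2$.
\item[(b)] $r^+=r-hH(x)r+A(x\circ z\circ z)=(I-h\widetilde H)r$, where $\widetilde H:=H(x\circ(1_n-z/2))$. Moreover, $\|x^+-x\|_1\le\kappa\|r^+-r\|$.
\item[(c)] $\Psi(x^+)\le\Psi(x)-h\|r\|^2+\frac{13}{20}h^2r^\T H(x)r+\frac25\kappa h^2\|r\|^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|s|\le1/2$, the power series of the logarithm gives
\[
0\le-\log(1-s)-s\le4(\log2-\tfrac12)s^2\le\tfrac45s^2 .
\]
This proves (a). Part (b) follows from $x^+-x=-h\,x\circ(1_n-z/2)\circ A^\T r$ and Corollary~\ref{cor:prox}(a).

For (c), take $\pi$ as in Corollary~\ref{cor:prox}(c). Then
\begin{align*}
\Psi(x^+)-\Psi(x)&\le\KL(\pi,x^+)-\KL(\pi,x)=2(\pi-x)^\T z+\pi^\T w+x^\T(z\circ z)\\
&\le-h\|r\|^2+\tfrac{13}5x^\T(z\circ z)+\tfrac85\|\pi-x\|_1\|z\|_\infty^2 .
\end{align*}
Finally, $x^\T(z\circ z)=\frac14h^2r^\T H(x)r$ and $\|\pi-x\|_1\le\kappa\|r\|$.
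\end{proof}

The next lemma takes the place of strict feasibility. It bounds how small a coordinate can become, and it does not require the steps to be stable. Related logarithmic bounds on approximate dual solutions of entropy problems appear in \cite{SV}.

\begin{lemma}[Logarithmic size of the iterates]\label{lem:log}
Suppose $h_k\|r^k\|\le1$ for all $k<K$. Then, for every $\bar x>0$,
\begin{equation}\label{loggen}
\|\log(x^K/x^0)\|_\infty\le2\kappa\|\log(\bar x/x^0)\|_\infty+1+\tau_K\|A\bar x-b\|+2\kappa Q_K .
\end{equation}
Consequently, $\omega(x^K)\le7\kappa\big(\Lambda+\log(1+\tau_K)+Q_K\big)$. At the initial point,
\begin{equation}\label{init}
\omega(x^0)\le2\Lambda,\qquad\|r^0\|\le e^\Lambda/(6\kappa).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar b:=A\bar x$. For $x>0$, the function $\nu\mapsto\sum_i\big(x_ie^{(A^\T\nu)_i}-\bar x_i(A^\T\nu)_i\big)$ is strictly convex and coercive. So there is a unique $\nu(x)$ such that $p:=x\circ e^{A^\T\nu(x)}$ satisfies $Ap=\bar b$. Clearly $\nu(\bar x)=0$ and $\nu(x\circ e^{-A^\T v})=\nu(x)+v$.

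By the implicit function theorem, the Jacobian of $\nu$ with respect to $\log x$ is $-H(p)^{-1}A\,\mathrm{diag}(p)$. Its transpose sends $v$ to $d=-p\circ A^\T H(p)^{-1}v$, and $Ad=-v$. Corollary~\ref{cor:prox}(a) gives $\|d\|_1\le\kappa\|v\|$. By duality of norms,
\begin{equation}\label{lip}
\|\nu(x)-\nu(x')\|\le\kappa\|\log x-\log x'\|_\infty .
\end{equation}
Put $\nu^k:=\nu(x^k)$. By Lemma~\ref{lem:step}(a) and \eqref{lip},
\begin{equation}\label{nustep}
\|\nu^{k+1}-\nu^k-h_kr^k\|\le\tfrac25\kappa h_k^2\|r^k\|^2 .
\end{equation}
With $a:=A^\T\nu^k$, we have $(\nu^k)^\T(Ax^k-\bar b)=\sum_ix_i^ka_i(1-e^{a_i})\le0$. Hence $(\nu^k)^\T r^k\le\|\nu^k\|\,\|\bar b-b\|$.

The function $\varphi(\nu):=\sqrt{1+\|\nu\|^2}$ is $1$-Lipschitz, has gradient $\nu/\varphi(\nu)$, and has Hessian at most $I$. Therefore
\[
\varphi(\nu^{k+1})\le\varphi(\nu^k)+h_k\|\bar b-b\|+\big(\tfrac12+\tfrac25\kappa\big)h_k^2\|r^k\|^2 .
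\]
Summing gives $\|\nu^K\|\le\|\nu^0\|+1+\tau_K\|\bar b-b\|+(\frac12+\frac25\kappa)Q_K$. Summing Lemma~\ref{lem:step}(a) and \eqref{nustep} gives
\[
\|\log(x^K/x^0)\|_\infty\le\Big\|\sum_{k<K}h_kr^k\Big\|+\tfrac25Q_K\le\|\nu^K\|+\|\nu^0\|+\tfrac25(\kappa+1)Q_K .
\]
By \eqref{lip}, $\|\nu^0\|\le\kappa\|\log(\bar x/x^0)\|_\infty$. These three bounds imply \eqref{loggen}.

Next, Corollary~\ref{cor:prox}(b) with $x=0$ gives $y\in\cX$ with $\|y\|_1\le\kappa\|b\|$. Choose $\bar x:=y+1_n/(n(1+\tau_K))$. Then $\tau_K\|A\bar x-b\|\le1$ and $\|\log(\bar x/x^0)\|_\infty\le\Lambda-1+\log(1+\tau_K)$. So \eqref{loggen} yields
\[
\|\log x^K\|_\infty\le\Lambda+2\kappa\big(\Lambda+\log(1+\tau_K)+Q_K\big).
\]
For any $x>0$ we have $\|Ax-b\|\le n(1+\|b\|)e^{\|\log x\|_\infty}$, and hence
\[
\omega(x)\le2\|\log x\|_\infty+\log\big(6\kappa n(1+\|b\|)\big).
\]
Taking $x=x^K$ gives the bound on $\omega(x^K)$. Taking $x=x^0$ gives \eqref{init}.
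\end{proof}

\begin{lemma}[Finitely many plateau levels]\label{lem:gap}
Let $\cB$ be the set of Euclidean distances from $b$ to the cones $\{A_\cI y:y\ge0\}$, for $\cI\subseteq\{1,\dots,n\}$. Then $|\cB|\le N$. For every $x>0$, with $\rho:=\|Ax-b\|$, there is $\beta\in\cB$ such that
\[
\beta\le2\rho\qquad\text{and}\qquad\Psi(x)\le5\kappa\log(6\kappa n)\,\rho+\kappa\beta\,\omega(x).
\]
In particular, $\Psi(x)\le7\kappa\,\omega(x)\,\rho$.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, each cone is a finite union of cones generated by at most $m$ of its columns. So every element of $\cB$ is attained by a set $\cI$ with $|\cI|\le m$, and $|\cB|\le N$.

If $\rho=0$, take $\beta=0$. Otherwise let $\cI:=\{i:x_i\ge\rho/n\}$. Let $x'$ agree with $x$ on $\cI$ and vanish elsewhere. Then $\|x-x'\|_1\le\rho$, so $\|Ax'-b\|\le2\rho$. Let $b'$ be the projection of $b$ onto the cone of $A_\cI$, and let $\beta:=\|b-b'\|$. As $Ax'$ lies in that cone, $\beta\le2\rho$. As the projection is nonexpansive, $\|Ax'-b'\|\le2\rho$.

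We apply Corollary~\ref{cor:prox}(b) twice. First, there is $y'\ge0$ supported on $\cI$ with $Ay'=b'$ and $\|y'-x'\|_1\le2\kappa\rho$. Second, there is $y\in\cX$ with $\|y-y'\|_1\le\kappa\beta$. Thus
\[
\sum_{i\in\cI}|y_i-x_i|\le4\kappa\rho,\qquad\sum_{i\notin\cI}y_i\le\kappa\beta\le2\kappa\rho .
\]

The $i$-th term of $\KL(y,x)$ equals $\int_{x_i}^{y_i}\log(s/x_i)\,ds$. It is at most $x_i-y_i$ if $y_i\le x_i$, and at most $(y_i-x_i)\log(y_i/x_i)$ otherwise. For $i\in\cI$ we have $y_i/x_i\le1+4\kappa n$, so the term is at most $|y_i-x_i|\log(6\kappa n)$. For $i\notin\cI$ it is at most $x_i+y_i\log(y_i/x_i)\le x_i+y_i\,\omega(x)$. Summing,
\[
\Psi(x)\le\KL(y,x)\le4\kappa\rho\log(6\kappa n)+\rho+\kappa\beta\,\omega(x),
\]
which proves the stated bound. The last assertion follows from $\beta\le2\rho$ and $\omega(x)\ge\log(6\kappa n)$.
\end{proof}

\end{document}
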